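# Does Recoverability Help with Stochastic Experts? Minimax Rates for Offline and Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Block and Misra (2024) bound the regret of log-loss behavior cloning through a trajectory-level Hellinger distance. For stochastic experts and dense rewards, their sample complexity is quadratic in the horizon in general. It is linear under a two-sided recoverability condition, and they ask whether the classical one-sided condition suffices.

We first remove the logarithmic factor from their regret decomposition and find its optimal leading constant. We then answer their question. Every proper learner, including behavior cloning, has quadratic sample complexity under one-sided recoverability. Slightly raising the probabilities of rare actions makes the dependence on horizon linear, at an unavoidable cost in the number of actions. For dense rewards and finite policy classes of at least polynomial size, we determine the offline and online minimax regret up to absolute constants. The two rates can differ by a polynomial factor in the horizon, although the expert is realizable and its labels are uncorrupted.

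## 1 Introduction

In imitation learning (IL), a learner observes an expert's actions and tries to match its return under a hidden reward. An offline learner sees only expert trajectories. An online learner can also request labels at states it reaches by itself. The classical argument for online learning rests on *recoverability*: one wrong action costs little if the expert takes over afterwards (Ross et al., 2011).

Foster, Block and Misra (2024), henceforth FBM, showed that behavior cloning with the logarithmic loss (LogLossBC) already matches online learning in the worst case. For deterministic experts, this holds even under recoverability. For stochastic experts, their linear-in-horizon guarantee uses a stronger condition, which also forbids actions that are much *better* than the expert's average. This excludes natural examples, such as an expert that occasionally stumbles on a solution. We study the following question.

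> *What is the sample complexity of imitating a stochastic expert under classical recoverability, and does interaction reduce it?*

### 1.1 Background: Imitation Learning and Recoverability

**Markov decision processes.** We consider an episodic MDP with countably many states, at most $K$ actions, and horizon $H$. Along every feasible trajectory, the rewards satisfy $\sum_h r_h(x_h,a_h)\in[0,R]$. Rewards are *dense* if $r_h\in[0,1]$, in which case we take $R=H$. A policy $\pi$ has trajectory law $\mathbb P^\pi$ and expected return $J(\pi)$.

The expert $\pi^\star$ is a Markov policy, possibly stochastic and suboptimal. Its value functions are $V^\star$ and $Q^\star$. Define
$$A_h(x,a)=V^\star_h(x)-Q^\star_h(x,a),\qquad \sigma^2=\sum_{h=1}^H\mathbb E^{\pi^\star}[A_h(x_h,a_h)^2].$$
An instance is **$\mu$-recoverable** if $A_h(x,a)\le\mu$ for all $h,x,a$, where $0<\mu\le R$. The *signed* condition of FBM is $|A_h(x,a)|\le\tilde\mu$.

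**Learning protocols.** The learner knows a class $\Pi\ni\pi^\star$ of at most $N$ Markov policies and never sees rewards.

- Offline, it receives $n$ independent expert trajectories.
- Online, it runs $n$ episodes and receives a fresh label $a_h^\star\sim\pi_h^\star(x_h)$ at each visited state. It may read the label before acting, so this protocol includes the offline one.

The output $\pi$ may depend on history, and its regret is $J(\pi^\star)-J(\pi)$. A learner is *proper* if its output lies in $\Pi$. For failure probability $\delta$, we set
$$\epsilon^2=\frac{\log(N/\delta)}{n}$$
and assume $\epsilon\le1$.

**Known guarantees.** Let $D_{\mathsf H}^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, and abbreviate $D=D_{\mathsf H}(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})$. LogLossBC returns the maximum likelihood policy $\hat\pi\in\Pi$. By Proposition 2.1 of FBM, with probability at least $1-\delta$,
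$$D^2\le2\epsilon^2.\tag{1}$$
Their main theorems convert $D$ into regret. For deterministic experts the regret is at most $4RD^2$. For general experts, $R\ge1$ and $\varsigma\in(0,1/e)$,
$$J(\pi^\star)-J(\hat\pi)\le\sqrt6\,\sigma D+O(R\log(R/\varsigma))\,D^2+\varsigma.\tag{2}$$
Since $\sigma^2\le\tilde\mu^2H$, the leading term is $O(\tilde\mu\sqrt H\epsilon)$. In a footnote to their Section 3.1, FBM ask whether $\mu$ can replace $\tilde\mu$. The obstacle is that $\sigma$ can have order $H$ even when $\mu=1$.

### 1.2 Contributions

1. **A sharp regret decomposition.** We replace (2) by $2\sigma D+2RD^2$, and replace $4RD^2$ by $RD^2$.
2. **Linear horizon dependence under classical recoverability.** We prove a regret decomposition for a smoothed policy in which $\mu\sqrt{KH}$ takes the place of $\sigma$. For fixed $\mu$ and $K$, this reduces the sample complexity from order $H^2\log N$ to order $H\log N$, up to a logarithm in the lower-order term. No proper learner can achieve this.
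3. **Exact minimax rates.** We prove matching bounds in both protocols, and find that interaction can reduce the regret by a factor of $H^{1/4}$.

| Learner | Minimax regret, up to constants |
|---|---|
| Offline | $\min\{H,\mu\sqrt{KH}\}\,\epsilon+\psi H\epsilon^2$ |
| Online | $\min\{H,\mu\sqrt{KH}\}\,\epsilon+H\epsilon^2$ |

*Table 1: Stochastic experts, dense rewards and $\mu$-recoverability (Theorem 4.2). The factor $\psi$ is defined in (4). The worst-case leading term obtained from (2) in this setting is $H\epsilon$.*

### 1.3 Paper Organization

Section 2 sharpens the analysis of LogLossBC and shows its limits. Section 3 introduces smoothing, and Section 4 establishes optimality. Related work and full proofs are in the appendix.

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\langle f,g\rangle=\sum_af(a)g(a)$ and $[k]=\{1,\dots,k\}$.

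## 2 A Sharp Analysis of Log-Loss Behavior Cloning

Our first result strengthens both regret decompositions of FBM.

**Theorem 2.1 (Sharp regret decomposition).** *For all policies $\pi^\star$ and $\hat\pi$,*
$$|J(\pi^\star)-J(\hat\pi)|\le2D\sqrt{\sigma^2+\sigma RD}+RD^2\le2\sigma D+2RD^2.$$

Together with (1), this gives LogLossBC regret $O(\sigma\epsilon+R\epsilon^2)$, with no factor of $\log n$. For a deterministic expert $\sigma=0$, and the first bound is $RD^2$.

The coefficient of $\sigma D$ and the deterministic constant are both optimal. To see this, take $H=1$, two actions, and reward $R$ for action 1. Let $\hat\pi(1)=\pi^\star(1)-u$ with $u\downarrow0$, so the regret is $Ru$. If $\pi^\star(1)=1/2$, then $2\sigma D\sim Ru$. If $\pi^\star(1)=1$, then $RD^2\sim Ru$.

No further analysis of LogLossBC can replace $\tilde\mu$ by $\mu$.

**Proposition 2.1 (Lower bound for proper learners).** *For all $H\ge2$ and $n\ge1$, there are two $1$-recoverable dense-reward instances, sharing a four-state, two-action MDP and a class with $|\Pi|=2$, with the following property. Every proper learner, offline or online, has regret $\gtrsim H/\sqrt n$ with probability at least $1/4$ on one of them.*

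## 3 Smoothed Behavior Cloning under Recoverability

### 3.1 Algorithm and Main Guarantee

Fix $t\ge1$. Given an action distribution $q$, define its *smoothing* by
$$\bar q(a)\propto q(a)+\xi(a),\qquad \xi(a)=\frac1t\min\Big\{q(a),\frac\mu R\Big\}.\tag{3}$$
Given a policy $\hat\pi$, the policy $\bar\pi$ plays the smoothing of $q=\hat\pi_h(x_h)$ at each step. It also tracks the product $W$ of the ratios $\bar q(a_h)/q(a_h)$ over the actions played so far. Once $W>e^4$, it switches to $\hat\pi$ for the rest of the episode. This requires no further data and no knowledge of the dynamics.

Set $\Lambda=\mu KH/R$, so that $\Lambda=\mu K$ for dense rewards.

**Theorem 3.1 (Regret decomposition under recoverability).** *On every $\mu$-recoverable instance, for every policy $\hat\pi$ and every $t\ge1$,*
$$J(\pi^\star)-J(\bar\pi)\lesssim\frac{\mu\Lambda}t+RtD^2+RD\Big(1+\frac t\Lambda\Big)^{-t}.$$

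Here $D$ is the error of the *unsmoothed* policy, so the theorem applies to any estimator with a Hellinger guarantee. To tune $t$, let $\psi>0$ be the unique solution of
$$\psi\Big(1+\frac\psi\Lambda\Big)^{\psi}=\frac1\epsilon.\tag{4}$$

**Corollary 3.1 (Regret of smoothed LogLossBC).** *Let $\hat\pi$ be the LogLossBC policy and take $t=\max\{1,\psi,\mu\sqrt{KH}/(R\epsilon)\}$. With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\bar\pi)\lesssim\mu\sqrt{KH}\,\epsilon+R(1+\psi)\epsilon^2.$$

This follows from Theorem 3.1, (1), and the inequality $(1+t/\Lambda)^{-t}\le\psi\epsilon$ for $t\ge\psi$.

### 3.2 Interpreting the Guarantee

We always have $\psi\le1/\epsilon$, and $\psi\asymp1/\epsilon$ when $\Lambda\epsilon^2\ge1$. For $1\le\Lambda\le\epsilon^{-2}$, taking logarithms in (4) gives
$$\psi\asymp\sqrt{\Lambda L}+\frac{L}{\log(e+L/\Lambda)},\qquad L=\log\frac e{\Lambda\epsilon^2}.$$
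For dense rewards and constant $\mu$ and $K$, it follows that $O(H\log(N/\delta)/\varepsilon^2)$ trajectories suffice for regret $\varepsilon\le1$, up to a logarithm in the term of order $1/\varepsilon$. Proper learners need $\Omega(H^2/\varepsilon^2)$.

At a logarithmic cost, a variant needs neither memory nor knowledge of $\mu$ and $R$.

**Proposition 3.1 (A reward-independent Markov policy).** *Let $\ell=\log(e/\epsilon^2)$. Smooth the LogLossBC policy at every step, without switching, using*
$$\xi(a)=\min\Big\{\frac\epsilon{\sqrt{KH}},\ \sqrt{\frac{q(a)}{KH\ell}},\ \frac{q(a)}\ell\Big\}.$$
*With probability at least $1-\delta$, simultaneously for all reward functions and their parameters $(\mu,R)$, the regret is $\lesssim\mu\sqrt{KH}\,\epsilon+R(\sqrt{\Lambda\ell}+\ell)\epsilon^2$.*

### 3.3 Proof Sketch: Why Does Smoothing Help?

Under recoverability, an action that the expert plays with probability $p$ can beat the worst action by at most $\mu/p$. Large variance therefore comes from rare, good actions. Playing such an action too seldom is expensive, while any action played too often costs at most $\mu$ per unit of probability. Smoothing exploits this asymmetry.

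Smoothing can also move the learner to states where $\hat\pi$ is inaccurate. Recoverability is no protection there, since it only says that the *expert* can recover. The threshold on $W$ limits this shift, and the last term in Theorem 3.1 is the cost of reaching the threshold.

## 4 Optimality and the Benefit of Online Interaction

An online learner can train on the states that its smoothed policy visits. This removes the factor $\psi$.

**Theorem 4.1 (Online upper bound).** *There is an online algorithm whose regret on every $\mu$-recoverable instance is $\lesssim\mu\sqrt{KH}\,\epsilon+R\epsilon^2$ with probability at least $1-\delta$.*

Both upper bounds are optimal. Fix $\delta=1/10$. Let $\mathfrak M_{\rm off}$ and $\mathfrak M_{\rm on}$ be the smallest regret that an offline or online algorithm can guarantee with probability $1-\delta$. The guarantee must hold for all $\mu$-recoverable dense-reward instances with at most $K$ actions and $N$ policies.

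**Theorem 4.2 (Minimax rates).** *Let $H\ge4$, $K\ge2$, $1\le\mu\le H$ and $\log N\ge C\log(nH)$, where $C$ is a sufficiently large absolute constant. Then*
$$\mathfrak M_{\rm off}\asymp\min\{H,\mu\sqrt{KH}\}\,\epsilon+\psi H\epsilon^2,\qquad \mathfrak M_{\rm on}\asymp\min\{H,\mu\sqrt{KH}\}\,\epsilon+H\epsilon^2.$$
*The lower bounds hold even when the dynamics are known.*

**The number of actions matters.** If $K\ge H$, both rates are $H\epsilon$, even for $\mu=1$. Thus $\mu$ cannot replace $\tilde\mu$ in any bound that is independent of $K$.

**Interaction gives a polynomial gain.** For $\mu=1$, $K=\sqrt H$ and $\epsilon^2=H^{-1/2}$,
$$\mathfrak M_{\rm on}\asymp H^{1/2},\qquad\mathfrak M_{\rm off}\asymp H^{3/4}.$$
A gap also appears with two actions: for $\mu=H^{1/3}$ and $\epsilon^2=H^{-1/3}$, the rates are $H^{2/3}$ and $H^{5/6}$. This is consistent with the lower bounds of FBM, which concern deterministic experts or fix $\sigma$ rather than $\mu$.

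**Proof sketch for the offline lower bound.** Rare actions are occasionally marked as valuable, and only the expert knows which marks are real. An uninformed learner can compensate by playing all rare actions more often. Doing so raises the probability of a final test whose answer only the expert knows, and we calibrate this probability to cancel the gain exactly. The expert seldom meets the test, so offline data reveal little about it.

## 5 Discussion

Classical recoverability does give linear horizon dependence for stochastic experts. It requires an improper learner and a limited number of actions, and it creates a worst-case gap between offline and online IL.

Our matching lower bounds cover dense rewards and classes of at least polynomial size. We do not determine the rates for smaller classes or other reward normalizations. Our online algorithm also enumerates $\Pi$, and an efficient version would be of interest.

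## Appendix A: Additional Related Work

**Extensions of FBM.** Rohatgi et al. (2025) study Hellinger estimation under misspecification. Li (2026) obtains optimal rates for infinite deterministic classes. These works improve the estimation step. We are not aware of an earlier answer to FBM's recoverability question.

**Benefits of interaction.** Rajaraman et al. (2020, 2021) separate the protocols for non-stationary tabular classes. Li and Zhang (2024) count individual labels rather than episodes, and also analyze a trajectory-wise DAgger variant that matches behavior cloning. Other separations use corrupted labels (Sriraman et al., 2026), misspecification (Zhang et al., 2026), or value realizability (Viano et al., 2026). Ours holds for the worst case over realizable finite classes, with clean labels and episodes as the unit of cost.

**Techniques.** Additive smoothing is classical, and Wagenmaker et al. (2025) widen cloned policies to obtain coverage for later reinforcement learning. Stopped regret decompositions appear in FBM, who stop on accumulated advantages. Lemma B.1 is a discrete form of the Hellinger process identity (Jacod and Shiryaev, 2003). Our online algorithm combines DAgger (Ross et al., 2011), tempered likelihoods (Zhang, 2006), and a metric median (Minsker, 2015). Its analysis stops on cumulative Hellinger distance, a device also used by Goel et al. (2026).

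## Appendix B: Technical Tools

A *prefix* is a feasible sequence $o=(x_1,a_1,\dots,x_h)$. It is *terminal* if $h=H+1$, where $x_{H+1}$ is a dummy state. At a nonterminal prefix, write $p=\pi_h^\star(x_h)$, $q=\hat\pi_h(x_h)$ and $A=A_h(x_h,\cdot)$. Abbreviate $\mathbb P^\star=\mathbb P^{\pi^\star}$ and $\widehat{\mathbb P}=\mathbb P^{\hat\pi}$, and define
$$d(o)=D_{\mathsf H}(p,q),\qquad m(o)=\sqrt{\mathbb P^\star(o)\widehat{\mathbb P}(o)}.$$
Let $D(o)$ be the Hellinger distance between the two policies' continuation laws from $o$. Unqualified sums over $o$ range over nonterminal prefixes.

**Lemma B.1.**

1. *$\sum_om(o)d(o)^2=D^2$.*
2. *If no prefix in $\mathcal S$ extends another, then $\sum_{o\in\mathcal S}m(o)D(o)^2\le D^2$.*
3. *Every event $E$ satisfies $\big(\sqrt{\widehat{\mathbb P}(E)}-\sqrt{\mathbb P^\star(E)}\big)^2\le D^2$.*

**Proof.** The one-step extensions of $o$ have total $m$-mass $m(o)(1-d(o)^2/2)$. Initial prefixes have total mass 1, and terminal prefixes have total mass $1-D^2/2$. Telescoping proves (1). Applied below $o$, it shows that $o$ and its extensions contribute $m(o)D(o)^2$ to that sum, which proves (2). Part (3) is the data processing inequality. ∎

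The next lemma is a stopped form of the performance difference lemma (Kakade and Langford, 2002).

**Lemma B.2.** *Fix a stopping rule on prefixes. Let $\mathcal S$ contain the prefixes where it stops, and let $\mathcal C$ contain the nonterminal prefixes where it has not yet stopped. For every history-dependent policy $\pi$,*
$$J(\pi^\star)-J(\pi)=\sum_{o\in\mathcal C}\mathbb P^\pi(o)\langle\pi(o),A\rangle+\sum_{o\in\mathcal S}\mathbb P^\pi(o)\big(V^\star(o)-V^\pi(o)\big).$$
*Moreover, $V^\star(o)-V^\pi(o)\le R$.*

**Proof.** Let $o'$ denote the next prefix, and iterate
$$V^\star(o)-V^\pi(o)=\langle\pi(o),A\rangle+\mathbb E^\pi[V^\star(o')-V^\pi(o')\mid o].$$
For the last claim, either value plus the reward already collected lies in $[0,R]$. ∎

**Lemma B.3 (Freedman, 1975, Theorem 1.6).** *Let $(S_h)$ be a martingale with $S_0=0$, increments at most 1, and conditional variances summing to at most $v$. For $x>0$,*
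$$\mathbb P\big(\max_hS_h\ge x\big)\le e^x\Big(\frac v{x+v}\Big)^{x+v}\le(1+x/v)^{-x/2}.$$

The second inequality uses $\log(1+u)\ge2u/(2+u)$.

## Appendix C: Proofs from Section 2

### C.1 Proof of Theorem 2.1

Let $F(o)\in[0,R]$ be the reward collected along $o$ plus $V^\star(o)$. Summing over the one-step extensions $o'$ of $o$ gives
$$\sum_{o'}m(o')F(o')=m(o)\Big[F(o)\big(1-\tfrac12d(o)^2\big)-\langle\sqrt{pq},A\rangle\Big].$$
Telescoping from the initial prefixes,
$$2J(\pi^\star)-2\sum_{\rm terminal}mF=\sum_om\,\big[Fd^2+2\langle\sqrt{pq},A\rangle\big].$$
We also have
$$J(\pi^\star)+J(\hat\pi)-2\sum_{\rm terminal}mF=\sum_{\rm terminal}\big(\sqrt{\mathbb P^\star}-\sqrt{\widehat{\mathbb P}}\big)^2F.$$
Subtracting yields the identity
$$J(\pi^\star)-J(\hat\pi)=2\sum_om\langle\sqrt{pq},A\rangle+\sum_omFd^2-\sum_{\rm terminal}\big(\sqrt{\mathbb P^\star}-\sqrt{\widehat{\mathbb P}}\big)^2F.$$
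Each of the last two sums lies in $[0,RD^2]$.

Put $v(o)=\langle p,A^2\rangle$. Since $\langle p,A\rangle=0$,
$$|\langle\sqrt{pq},A\rangle|=|\langle\sqrt q-\sqrt p,\sqrt pA\rangle|\le d\sqrt v.$$
Cauchy–Schwarz and Lemma B.1(1) now give
$$|J(\pi^\star)-J(\hat\pi)|\le2D\Big(\sum_omv\Big)^{1/2}+RD^2.\tag{5}$$

It remains to bound $\sum_omv=\mathbb E^{\pi^\star}\sum_hX_hv(o_h)$, where $o_h$ is the prefix at step $h$ and $X_h=(\widehat{\mathbb P}(o_h)/\mathbb P^\star(o_h))^{1/2}$. Fix $u>0$. The event $E$ that some $X_h$ exceeds $1+u$ satisfies $\widehat{\mathbb P}(E)\ge(1+u)^2\mathbb P^\star(E)$. By Lemma B.1(3), $\mathbb P^\star(E)\le D^2/u^2$.

Under the expert, the variables $-A_h(x_h,a_h)$ are among the orthogonal increments of the Doob martingale of the total reward. Hence, from any prefix, the expected remaining sum of $v$ is at most the conditional variance of the total reward, which is at most $R^2/4$. Applying this at the first step with $X_h>1+u$,
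$$\mathbb E^{\pi^\star}\sum_h\mathbf 1\{X_h>1+u\}\,v(o_h)\le\frac{R^2D^2}{4u^2}.$$
For any $u_0>0$, we have $X_h\le1+u_0+\int_{u_0}^\infty\mathbf 1\{X_h>1+u\}\,du$. Therefore
$$\sum_omv\le\inf_{u_0>0}\Big\{(1+u_0)\sigma^2+\frac{R^2D^2}{4u_0}\Big\}=\sigma^2+\sigma RD\le(\sigma+RD/2)^2.$$
Substituting into (5) proves both bounds. ∎

### C.2 Proof of Proposition 2.1

The states are $\{1,2\}\times\{\text{wait},\text{done}\}$. An episode starts at $(c,\text{wait})$ with $c$ uniform. Action 0 stays put, and action 1 moves to the absorbing state $(c,\text{done})$.

Let $\eta=1/\sqrt{2n}$. Instance $j\in\{1,2\}$ pays 1 in state $(j,\text{done})$ and 0 elsewhere. Its expert $\pi^j$ plays action 1 at $(c,\text{wait})$ with probability $(1+\eta\mathbf 1\{c=j\})/(2H)$, and plays action 0 in absorbing states. Action 1 is never worse than action 0. It is better by at most $H$ and has probability at most $1/H$, so the instance is 1-recoverable.

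A policy that plays action 1 at $(j,\text{wait})$ with probability $p$ has return $\frac12\sum_{h=1}^H(1-(1-p)^{h-1})$. For $p\le1/H$, the derivative in $p$ is at least $H(H-1)/(4e)$. Returning the wrong expert therefore costs at least $\eta(H-1)/(8e)$.

At every state, the KL divergence between the two label distributions is at most their $\chi^2$ divergence, which is at most $\eta^2/H$. By the chain rule, the two interactions have KL divergence at most $n\eta^2=1/2$. By Pinsker's inequality, the learner errs with probability at least $1/4$ on one instance. ∎

## Appendix D: Proofs from Section 3

We begin with a single state.

**Lemma D.1.** *On a $\mu$-recoverable instance, let $\bar q\propto q+\xi$. Suppose $\lambda>0$ and $\lambda\xi(a)\ge\min\{Rq(a),\mu\}$ for every $a$. Then*
$$\langle\bar q,A\rangle\le\mu\sum_a\xi(a)+(R+\lambda)D_{\mathsf H}^2(p,q).$$

**Proof.** Let $g(a)=Q_h^\star(x,a)-\min_bQ_h^\star(x,b)\in[0,R]$. Then $A=\langle p,g\rangle-g$, and recoverability says that $\langle p,g\rangle\le\mu$. Thus
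$$\langle q+\xi,A\rangle\le\mu\sum_a\xi(a)+\langle p-q-\xi,g\rangle.$$
Actions with $p\le q$ contribute nothing positive to the last term. For any other action, $qg\le\min\{Rq,pg\}\le\min\{Rq,\mu\}\le\lambda\xi$. Writing $u=\sqrt p-\sqrt q$,
$$(p-q)g=u^2g+2u\sqrt q\,g\le(R+\lambda)u^2+qg^2/\lambda\le(R+\lambda)u^2+\xi g.$$
Summing proves the claimed bound for $\langle q+\xi,A\rangle$. The bound is nonnegative and the normalizer of $\bar q$ is at least 1, so it also holds for $\langle\bar q,A\rangle$. ∎

**Lemma D.2.** *Suppose that $t\ge1$ and that, at every state, $\xi$ satisfies the hypothesis of Lemma D.1 together with*
$$\sum_a\xi(a)\le\gamma,\qquad\xi\le q/t,\qquad\sum_{a:q(a)>0}\frac{\xi(a)^2}{q(a)}\le\frac v{Ht^2}.$$
*Put $\alpha=(1+t/v)^{-t}$. The smoothed policy that switches to $\hat\pi$ once $W>e^4$ has regret*
$$\lesssim\mu\gamma H+(R+\lambda)D^2+RD\alpha.$$
*Without the switch, the same bound holds with $R\alpha^2$ in place of $RD\alpha$.*

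**Proof.** Let $\overline{\mathbb P}$ be the law of the smoothed policy. Smoothing preserves supports, so we need only consider prefixes with $\widehat{\mathbb P}(o)>0$. Stop at the first prefix where
$$\text{(a) }\ \widehat{\mathbb P}(o)>4\mathbb P^\star(o)\qquad\text{or}\qquad\text{(b) }\ W=\overline{\mathbb P}(o)/\widehat{\mathbb P}(o)>e^4.$$
Let $\mathcal S_a$ contain the stopping prefixes that satisfy (a), and let $\mathcal S_b$ contain the others.

Each factor $w=\bar q(a)/q(a)$ of $W$ is at most $1+1/t\le2$. Consequently,
$$\overline{\mathbb P}\le2e^4\,\widehat{\mathbb P}\ \text{ on }\mathcal C\cup\mathcal S_a\cup\mathcal S_b,\qquad\widehat{\mathbb P}\le2m\ \text{ on }\mathcal C\cup\mathcal S_b.\tag{6}$$
We bound the contribution of each set in Lemma B.2.

*The set $\mathcal C$.* By Lemma D.1, (6) and Lemma B.1(1), it contributes at most $\mu\gamma H+4e^4(R+\lambda)D^2$.

*The set $\mathcal S_a$.* We have $\widehat{\mathbb P}(\mathcal S_a)\ge4\mathbb P^\star(\mathcal S_a)$, so Lemma B.1(3) gives $\widehat{\mathbb P}(\mathcal S_a)\le4D^2$. By (6), the contribution is $\lesssim RD^2$.

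*The set $\mathcal S_b$.* Under $\widehat{\mathbb P}$, the variables $t(w_h-1)$ are martingale differences. They lie in $[-1,1]$, since the normalizer of $\bar q$ lies in $[1,1+1/t]$. Each has conditional variance at most $t^2\sum_a\xi^2/q\le v/H$. Because $\log W\le\sum_h(w_h-1)$, Lemma B.3 with $x=4t$ gives
$$\widehat{\mathbb P}(\mathcal S_b)\le(1+4t/v)^{-2t}\le\alpha^2.$$
Without the switch, the contribution is therefore $\lesssim R\alpha^2$.

With the switch, the policy follows $\hat\pi$ from each $o\in\mathcal S_b$. Total variation distance is at most Hellinger distance, so its remaining regret is at most $RD(o)$. By (6), Cauchy–Schwarz and Lemma B.1(2), the contribution is
$$\lesssim R\sum_{\mathcal S_b}\widehat{\mathbb P}(o)D(o)\le R\Big(\widehat{\mathbb P}(\mathcal S_b)\cdot2\sum_{\mathcal S_b}m(o)D(o)^2\Big)^{1/2}\le\sqrt2RD\alpha.\qquad∎$$

**Proof of Theorem 3.1.** For (3), we have $\xi^2/q\le\mu/(Rt^2)$. Apply Lemma D.2 with $\lambda=Rt$, $\gamma=K\mu/(Rt)$ and $v=\Lambda$. ∎

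**Proof of Proposition 3.1.** Since $\min\{Rq,\mu\}\le\sqrt{\mu Rq}$, Lemma D.2 applies with
$$\lambda=\max\{\mu\sqrt{KH}/\epsilon,\ R\sqrt{\Lambda\ell},\ R\ell\},\qquad\gamma=\epsilon\sqrt{K/H},\qquad t=v=\ell.$$
Here $\alpha^2=4^{-\ell}\le\epsilon^2$. The bound follows on the event (1), which does not depend on the reward. ∎

## Appendix E: Proofs from Section 4

### E.1 Proof of Theorem 4.1

**Algorithm.** Before episode $i$, form probability weights on $\Pi$ by
$$\omega_i(\pi)\propto\prod_{j<i}\prod_h\sqrt{\pi_h(a_h^{\star,j}\mid x_h^j)}.$$
At each $(h,x)$, let $\hat\pi_h^i(x)$ minimize $\sum_\pi\omega_i(\pi)D_{\mathsf H}(q,\pi_h(x))$ over $q\in\{\pi_h(x):\pi\in\Pi\}$. Execute the policy $\bar\pi^i$ that applies (3) to $\hat\pi^i$ at every step, without switching. The final output draws $i\in[n]$ uniformly at the start of an episode and follows $\bar\pi^i$.

For a state sequence, define
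$$d_h(\pi)=D_{\mathsf H}(\pi_h(x_h),\pi^\star_h(x_h)),\qquad Y(\pi)=\min\Big\{1,\sum_hd_h(\pi)^2\Big\}.$$
Let $e_i=\mathbb E^{\bar\pi^i}\sum_\pi\omega_i(\pi)Y(\pi)$, which is determined before episode $i$.

**Step 1: estimation error.** Define
$$Z_i=\frac1{|\Pi|}\sum_\pi\prod_{j\le i}\prod_h\sqrt{\frac{\pi_h(a_h^{\star,j}\mid x_h^j)}{\pi^\star_h(a_h^{\star,j}\mid x_h^j)}}\ \ge\ \frac1N.$$
The learner ignores the labels of the current episode, so these are independent given its states. Since $e^{-y/2}\le1-y/3$ on $[0,1]$,
$$\mathbb E[Z_i/Z_{i-1}\mid\text{past}]=\mathbb E^{\bar\pi^i}\sum_\pi\omega_i(\pi)\prod_h\big(1-\tfrac12d_h(\pi)^2\big)\le1-e_i/3.$$
Thus $Z_i\exp(\sum_{j\le i}e_j/3)$ is a nonnegative supermartingale starting at 1. By Markov's inequality, $\frac1n\sum_ie_i\le3\epsilon^2$ with probability at least $1-\delta$.

**Step 2: the median.** We claim that every state sequence satisfies
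$$Y(\hat\pi^i)\le16\sum_\pi\omega_i(\pi)Y(\pi).\tag{7}$$
This is immediate if the sum exceeds $1/4$. Otherwise, the set $\mathcal G=\{\pi:Y(\pi)<1\}$ has weight at least $3/4$. Compare the objective value of $\hat\pi_h^i(x_h)$ with that of $\pi_h^\star(x_h)$. The triangle inequality gives
$$0\ge\sum_{\pi\in\mathcal G}\omega_i(\pi)\big(d_h(\hat\pi^i)-2d_h(\pi)\big)-\omega_i(\mathcal G^c)\,d_h(\hat\pi^i).$$
Hence $d_h(\hat\pi^i)\le4\sum_{\pi\in\mathcal G}\omega_i(\pi)d_h(\pi)$. Squaring, applying Cauchy–Schwarz and summing over $h$ proves (7).

**Step 3: regret.** Stop at the first $x_h$ with $\sum_{j\le h}d_j(\hat\pi^i)^2>1$. The squared distances before stopping sum to at most $Y(\hat\pi^i)$, and stopping implies $Y(\hat\pi^i)=1$. Lemmas B.2 and D.1, with $\lambda=Rt$, give
$$J(\pi^\star)-J(\bar\pi^i)\le\frac{\mu\Lambda}t+R(t+2)\,\mathbb E^{\bar\pi^i}Y(\hat\pi^i)\le\frac{\mu\Lambda}t+16R(t+2)e_i.$$
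Average over $i$ and take $t=\max\{1,\mu\sqrt{KH}/(R\epsilon)\}$. ∎

### E.2 Proof of Theorem 4.2

For the upper bounds, use Corollary 3.1 or Theorem 4.1 when $\mu\sqrt{KH}\le H$. Note that $\psi\ge1/2$, because $\Lambda\ge2$ and $\epsilon\le1$. Otherwise use LogLossBC, whose regret is at most $HD\lesssim H\epsilon$.

We prove a lower bound for each term separately. Throughout, $T=\lfloor H/2\rfloor\ge H/3$.

#### E.2.1 A reduction to keyed tasks

In a *keyed task*, the environment reveals a fresh uniform key $z_h\in[0,1]$ at each step, and the state is $(z_{1:h},a_{1:h-1})$. The task specifies dense rewards, a $\mu$-recoverable expert $\pi$, and a reference policy $\pi^0$ that ignores the keys. Our tasks use each key only through a finite partition of $[0,1]$, so their state spaces can be taken finite.

The *gap* of the task is
$$G=J(\pi)-\max_{a_{1:H}}\mathbb E_z\sum_hr_h,$$
where the maximum is over fixed action sequences. Its *offline information* is $\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^0})$. Its *online information* is $\sum_h\sup_x\mathrm{KL}(\pi_h(x)\|\pi^0_h(x))$.

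**Lemma E.1.** *Suppose a keyed task has at most $\min\{K,H\}$ actions, gap $G\gtrsim1/n$, and information at most $\epsilon^2/16$ in one of the two protocols. Under the assumptions of Theorem 4.2, the minimax regret in that protocol is at least $G/2$.*

**Proof.** Let the environment reveal $N$ independent key streams $Z^1,\dots,Z^N$. In instance $j$, the expert and the reward use stream $j$. These instances share their dynamics and are $\mu$-recoverable. Let $\Pi$ consist of their experts.

Fix any output policy. The streams are independent, so the mutual informations $\mathcal I_j=I(Z^j;a_{1:H})$ satisfy
$$\sum_j\mathcal I_j\le I(Z^{1:N};a_{1:H})\le H\log H.$$
By Pinsker's inequality, the return on instance $j$ is at most $J(\pi)-G+H\sqrt{\mathcal I_j/2}$. Regret below $G/2$ therefore requires $\mathcal I_j>G^2/(2H^2)$. This holds for at most $B=2H^3\log(H)/G^2$ indices. For $C$ large enough, $B\le\sqrt N$ and $N\ge256$.

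Now draw $j$ uniformly, and let $E$ be the event that the output has regret below $G/2$ on instance $j$. Compare the true experiment with one in which $\pi^0$ supplies the demonstrations or labels. In the latter, the output is independent of $j$, so $E$ has probability at most $N^{-1/2}$. By the chain rule, the KL divergence between the experiments is at most $n\epsilon^2/16\le\frac18\log N$. Data processing gives
$$\mathbb P(E)\cdot\tfrac12\log N\le\tfrac18\log N+\log2,$$
so $\mathbb P(E)\le1/2$. ∎

#### E.2.2 The leading term, in both protocols

Let
$$k=\min\{K,T\},\qquad\eta=\frac\epsilon4\sqrt{\frac kT},\qquad b=\min\Big\{\frac{\mu k}{2H},\ \frac1{16}\sqrt{\frac kT}\Big\}.$$
The actions are $[k]$. At each step $h\le T$, the key marks a uniformly random action. The reference policy plays uniformly. The expert copies the mark with probability $\eta/k$ and otherwise plays uniformly. After step $T$, both play action 1. Bounding KL by $\chi^2$, the online information is at most $T\eta^2/k=\epsilon^2/16$.

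The expert plays the marked action with a probability $p$ satisfying $p-1/k\in[\eta/(2k),\eta/k]$. Starting from $S_0=0$, set
$$S_h=S_{h-1}+b\big(\mathbf 1\{a_h\text{ is marked}\}-p\big),$$
and freeze this process once $|S_h|>1/4$. The reward is zero up to step $T$ and $\frac12+S_T\in[0,1]$ at every later step. Under the expert, $S$ is a martingale from every state. Hence $J(\pi)=(H-T)/2$ and $A_h\le Hbp\le\mu$.

For a fixed action sequence, the unfrozen increments are i.i.d. They have variance at most $b^2/k$ and mean $-\zeta$, where $\zeta=b(p-1/k)\le1/(16T)$. By Kolmogorov's maximal inequality, the process freezes with probability at most $(b^2T/k)/(3/16)^2\le1/9$. Wald's identity then gives $\mathbb E_zS_T\le-\frac89T\zeta$. Therefore
$$G\gtrsim HT\zeta\gtrsim\epsilon\min\{\mu\sqrt{kT},H\}\asymp\epsilon\min\{\mu\sqrt{KH},H\},$$
where the last step uses $\mu\ge1$. Lemma E.1 gives the leading term.

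#### E.2.3 The term $H\epsilon^2$, in both protocols

We use several copies of the deterministic construction of FBM. Take $d=\lfloor\log N\rfloor\le n$ absorbing states, each with initial probability $1/(4n)$. Put the remaining mass on an absorbing state with zero reward. Give each of the $d$ states an independent uniform binary label. The expert plays the label, and an action earns 1 if it matches the label. There are $2^d\le N$ experts, and each instance is 1-recoverable.

By Markov's inequality, with probability at least $1/2$ the number $u$ of unseen labeled states is at least $d/2$. Given the interaction and the output, their labels remain uniform. Flipping all of them changes the regret $\rho$ incurred on these states into $uH/(4n)-\rho$. The regret is therefore at least $dH/(16n)\gtrsim H\epsilon^2$ with probability at least $1/4$.

#### E.2.4 The term $\psi H\epsilon^2$, offline

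By the preceding two bounds, we may assume $\psi\ge1$ and $\psi H\epsilon^2\ge2\min\{H,\mu\sqrt{KH}\}\epsilon$. Since $\psi\epsilon\le1$, this implies
$$2\mu\sqrt{K/H}\le\psi\epsilon=(1+\psi/\Lambda)^{-\psi}\le1.$$
In particular $\Lambda=\mu K\le H/4$. Also $\psi<H$, since otherwise $\psi\epsilon\le2^{-H}<H^{-1/2}$.

The actions are $\{0\}\cup[k]$ with $k=K-1$. Set
$$p=\frac\mu H,\qquad s=kp,\qquad\theta=\frac\psi{12T},\qquad c=10^{-4},\qquad\Delta=c\psi\epsilon^2.$$
Then $s\le1/4$, $\theta\le1/4$ and $sT\ge\Lambda/6$. Consequently
$$\kappa:=\frac{\theta}{s(1-\theta)}\le\frac\psi\Lambda.$$

**Step 1: a potential function.** Let $I_h=\mathbf 1\{a_h\ne0\}$, and define
$$U_h=\prod_{j\le h}\Big(1-\theta+\frac{\theta I_j}s\Big),\qquad\varphi=\Delta\min\{U_T,M\},\qquad M=\frac e{(\psi\epsilon)^2}.$$
Write $\mathbb E_s$ for expectation under i.i.d. $\mathrm{Ber}(s)$ indicators, under which $U$ is a martingale. Put $\Phi_h=\mathbb E_s[\varphi\mid I_{1:h}]$.

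We claim that $\Phi_0\ge\Delta/2$. The variable $U_T$ is the density of the law $\widetilde{\mathbb P}$ of i.i.d. $\mathrm{Ber}(s+\theta(1-s))$ indicators. Bounding KL by symmetrized KL,
$$\widetilde{\mathbb E}\log U_T\le T\theta\log(1+\kappa)\le\tfrac1{12}\log\tfrac1{\psi\epsilon}.$$
The negative part of $\log U_T$ has $\widetilde{\mathbb P}$-expectation at most $\sup_{u\in(0,1)}u\log(1/u)=1/e$. Markov's inequality, applied to the positive part, gives $\widetilde{\mathbb P}(U_T>M)\le1/2$. Thus $\Phi_0\ge\Delta\,\widetilde{\mathbb P}(U_T\le M)\ge\Delta/2$.

Write $\Phi_h-\Phi_{h-1}=\beta_h(I_h-s)$, where $\beta_h$ depends only on $I_{1:h-1}$. Changing $I_h$ from 0 to 1 multiplies $\varphi$ by a factor in $[1,1+\kappa]$. Hence $0\le\beta_h\le\kappa(\Phi_{h-1}-s\beta_h)$, which rearranges to
$$s\beta_h\le\theta\Phi_{h-1}\le\theta\min\{\Delta U_{h-1},\ ce/\psi\}.\tag{8}$$
Along every action sequence, it follows that
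$$k\beta_h\le c,\qquad\sum_{h\le T}s\beta_h\le c,\qquad\sum_{h\le T}\beta_hI_h=\varphi-\Phi_0+\sum_{h\le T}s\beta_h\le4c.$$
Finally, define
$$b_h=\frac{\beta_h}{1-\sum_{j<h}\beta_jI_j}\le2\beta_h.$$
By induction, $\prod_{j<h}(1-b_jI_j)=1-\sum_{j<h}\beta_jI_j$.

**Step 2: the task.** At each step $h\le T$, the key marks at most one action in $[k]$, each with probability $b_h$. Let $\tau$ be the first step at which a marked action is played, or $T$ if there is none. Set
$$f=\sum_{h\le\tau}\big(\mathbf 1\{a_h\text{ is marked}\}-sb_h\big)\in[-1,1].$$
At step $T+1$, the key declares a *test* with probability $\varphi$, together with a uniform answer $y\in\{0,1\}$. The reward is zero up to step $T$. For $h>T$, it is
$$r_h=\tfrac14\big(3+f-2\cdot\mathbf 1\{\text{there is a test and }a_h\ne y\}\big)\in[0,1].$$

To define the policies, let $\nu_h=T-h+4/\theta$ and choose $\eta_h$ so that $1-\theta\eta_h=(\nu_h/\nu_{h-1})^2$. Then
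$$0\le\eta_h\le\frac2{\theta\nu_{h-1}}\le\frac12.$$

- **Reference policy.** For $h\le T$, it plays each action in $[k]$ with probability $p(1-\eta_h)$, and action 0 otherwise. At step $T+1$ it plays a uniform bit, and afterwards repeats $a_{T+1}$.
- **Expert.** For $h\le T$, it plays a marked action with probability $p$, each unmarked action in $[k]$ with probability $p-p\eta_h/(1-b_h)\ge0$, and action 0 otherwise. After step $T$, it plays $y$ if there is a test and otherwise follows the reference policy.

**Step 3: recoverability and gap.** Before $z_h$ is revealed, the expert's probability of playing a marked action is $kb_hp=sb_h$. Future increments of $f$ thus have mean zero from every state, and the expert never fails a test. It follows that $A_h\le(H-T)p/4\le\mu$ for $h\le T$, and $A_h\le1/2$ afterwards. Also $J(\pi)=\frac34(H-T)$.

For a fixed action sequence,
$$\mathbb E_zf=\sum_{h\le T}\Big(\prod_{j<h}(1-b_jI_j)\Big)b_h(I_h-s)=\sum_{h\le T}\beta_h(I_h-s)=\varphi-\Phi_0.$$
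Each later action fails the test with probability at least $\varphi/2$. So $\mathbb E_zr_h\le(3-\Phi_0)/4$ for $h>T$, and
$$G\ge(H-T)\Phi_0/4\ge H\Delta/16.$$

**Step 4: information.** For $h\le T$, the expert's action distribution averaged over $z_h$ equals the reference distribution. Therefore
$$\mathbb E^\pi U_h=\prod_{j\le h}(1-\theta\eta_j)=(\nu_h/\nu_0)^2.$$
At an action $a\in[k]$, the two distributions differ by $(\mathbf 1\{a\text{ is marked}\}-b_h)\,p\eta_h/(1-b_h)$. Including the resulting difference at action 0, and using (8),
$$\mathbb E_{z_h}\chi^2(\pi_h\|\pi_h^0)\le\frac{kb_hp^2\eta_h^2}{1-b_h}\Big(\frac1{p(1-\eta_h)}+\frac1{1-s}\Big)\le6sb_h\eta_h^2\le12\theta\Delta U_{h-1}\eta_h^2.$$
Along an expert trajectory, the steps after $T$ contribute KL divergence $\log2$ if there is a test, and zero otherwise. A test has probability $\mathbb E^\pi\varphi\le\Delta(\nu_T/\nu_0)^2$. By the chain rule and $\nu_0\ge\max\{T,\nu_T\}$,
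$$\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^0})\le\frac{48\Delta T}{\theta\nu_0^2}+\Delta\Big(\frac{\nu_T}{\nu_0}\Big)^2\le\frac{52\Delta}{\theta T}=624c\,\epsilon^2\le\frac{\epsilon^2}{16}.$$
Lemma E.1 now gives $\mathfrak M_{\rm off}\ge G/2\gtrsim\psi H\epsilon^2$, which completes the proof of Theorem 4.2. ∎
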